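# Antithetic BNEM: Sharp Bias Bounds and Two-Sample Consistency for Bootstrapped Noised Energy Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers for a Boltzmann distribution need the energies of its Gaussian convolutions. Bootstrapped Noised Energy Matching (BNEM) learns them level by level, regressing on a $K$-sample estimate built from the level below. Its bias has been described by an approximate formula in which level $j$ contributes at order $K^{-j}$. We show that this formula is incorrect and replace it with a sharp non-asymptotic bound. For every $K\ge2$, BNEM converges under refinement of the schedule to the noised energy at temperature $K/(K-1)$, so its limiting bias is a scaled Rényi divergence. Antithetic noise removes this bias and the leading variance at no extra cost. In both cases the remaining error is $O(\eta H^2/K)$, where $\eta$ is the relative step size and $H$ is one plus the noised energy. The constant is dimension-free, convexity is not assumed, and the dependence on $\eta$, $H$ and $K$ is optimal. Under exact regression, two samples per level give a gradient-free sampler with KL error $\varepsilon$ in $\tilde O(d^2/\varepsilon)$ steps.

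## 1 Introduction

Molecular simulation and Bayesian inference both require samples from a density $\mu_{\rm target}\propto e^{-\mathcal E}$ that is known only through its energy. A diffusion sampler can supply them once the noised energies, or their gradients, have been learned. Akhound-Sadegh et al. (2024) regress on a Monte Carlo (MC) estimate of the gradients. OuYang, Qiang and Hernández-Lobato (2026) regress on the energies themselves (NEM), and also bootstrap each noise level from the preceding one (BNEM).

The main theoretical result for BNEM (OuYang et al., 2026, Sec. 3.3) concerns exact regression along $n$ closely spaced levels. It states that the bias is approximately

$$\sum_{j=1}^n\frac{\chi_j^2(x)}{2K^j},\tag{1}$$

where $\chi_j^2(x)$ is the relative variance of $e^{-\mathcal E}$ under the level-$j$ Gaussian centred at $x$. No bound on the remainder is given. If (1) were correct, refining the schedule would remove the bias at fixed $K$. We show that it does not, and that a small change to the estimator does.

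We contribute three results.

- We determine the bias and variance of BNEM for every $K\ge2$, with dimension-free remainders and a matching lower bound for the bias remainder. Formula (1) already fails for a one-dimensional Gaussian.
- We prove that antithetic BNEM is consistent with $K=2$. Its training target has variance of order $\eta^2$, compared with $\eta$ for BNEM.
- We turn the bias bound into a KL guarantee for the generated samples, with an explicit term for regression errors.

## 2 Preliminary

We take $\mathcal E:\mathbb R^d\to[0,\infty)$, which covers energies bounded below after adding a constant. We index the variance exploding noising process by its variance $\tau$. For $Z\sim\mathcal N(0,I)$ and $0<\lambda\le1$, put

$$P_\tau f(x)=\mathbb Ef(x+\sqrt\tau Z),\qquad \mathcal E^\lambda_\tau=-\frac1\lambda\log P_\tau e^{-\lambda\mathcal E}.$$

The **noised energy** is $\mathcal E_\tau=\mathcal E^1_\tau$, and $\mathcal E_\tau^\lambda$ is its analogue at temperature $1/\lambda$. Nonnegativity and Jensen's inequality give

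$$0\le\lambda\mathcal E^\lambda_\tau\le\mathcal E_\tau\le\mathcal E^\lambda_\tau\le P_\tau\mathcal E.\tag{2}$$

The **denoising posterior** $\pi_{x,\tau}$ has density $e^{\mathcal E_\tau(x)-\mathcal E}$ with respect to $\mathcal N(x,\tau I)$.

Throughout, we assume:

> **(A)** For some $p\ge2$ and $L>0$, the function $(1+\mathcal E)^{1/p}$ is $L$-Lipschitz.

The case $p=2$ includes Lipschitz energies, energies with Lipschitz gradient, and Gaussian mixtures. The case $p=4$ includes quartic double wells. Some growth restriction is necessary, since a hard wall makes the expected MC target infinite.

The letters $c,C$ denote positive universal constants, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

## 3 Methods

### 3.1 Bootstrapped energy estimation at convergence

Fix levels $0=\tau_0<\dots<\tau_n$ with steps $h_j=\tau_j-\tau_{j-1}$. Given $K\ge2$ standard Gaussian vectors $Z_i$ with average $\bar Z$, define

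$$\hat T_jV(x)=-\log\frac1K\sum_{i=1}^Ke^{-V(x+\sqrt{h_j}Z_i)},\qquad T_jV=\mathbb E\,\hat T_jV.$$

As in OuYang et al. (2026), exact least-squares regression returns the mean of its target. The training targets $\hat U_j$ and learned energies $U_j$ are therefore

$$U_0=\mathcal E,\qquad \hat U_j=\hat T_jU_{j-1},\qquad U_j=T_jU_{j-1}.$$

We study two noise designs and attach a number $\lambda$ to each.

- **Independent noise (BNEM).** The $Z_i$ are independent, and $\lambda=1-1/K$.
- **Antithetic noise.** $K$ is even, $Z_1,\dots,Z_{K/2}$ are independent, $Z_{K/2+i}=-Z_i$, and $\lambda=1$.

In both designs $T_j$ is monotone and commutes with adding constants. Jensen's inequality gives $-\log P_{h_j}e^{-V}\le T_jV\le P_{h_j}V$, so

$$\mathcal E_{\tau_j}\le U_j\le P_{\tau_j}\mathcal E.\tag{3}$$

**Bootstrap schedule.** For $0<\eta<1$, call a schedule *$\eta$-fine* if there is an index $1\le k<n$ such that

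$$L^2\tau_k\le\eta^{2p-3}/K,\qquad h_j\le\eta\,\tau_{j-1}\quad\text{for all }j>k.$$

Put $\Lambda=\log(eK\tau_n/\tau_k)$. The *geometric schedule* ending at $\tau$ is $\tau_j=(1+\eta)^{j-n}\tau$ for $j\ge1$, with the least $n\ge2$ for which $k=1$ is allowed. It has $n\le1+2\Lambda/\eta$ levels.

### 3.2 Independent noise vs. antithetic noise

Two questions guide the analysis.

- **(Q1)** *What does BNEM learn when $K$ is fixed and the schedule is refined?*
- **(Q2)** *Can bootstrapping be consistent with a fixed number of samples?*

Our main result answers both.

> **Proposition 1.** Assume (A), and take either noise design with an $\eta$-fine schedule. Let $H=1+\mathcal E_{\tau_n}(x)$ and suppose $\eta\Lambda(\Lambda+H)\le c_p$. Then
> $$\big|U_n(x)-\mathcal E^\lambda_{\tau_n}(x)\big|\le C_p\frac{\eta H^2}{K},\tag{4}$$
> $$\Big\|\hat U_n(x)-\mathcal E^\lambda_{\tau_n}(x)-\sqrt{h_n}\,\nabla\mathcal E^\lambda_{\tau_n}(x)\cdot\bar Z\Big\|_{L^2}\le C_p\,\eta\Big(\frac H{\sqrt K}+\frac{H^2}K\Big).\tag{5}$$

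The constants do not depend on $d$, $L$, $K$, $n$ or $\tau_n$. On a geometric schedule, the right side of (4) is $O(\Lambda H^2/(nK))$, and $L$ enters only through the logarithm $\Lambda$.

By (5), the BNEM target has standard deviation

$$\sqrt{h_n/K}\,\big|\nabla\mathcal E^\lambda_{\tau_n}(x)\big|+O(\eta H^2/\sqrt K).$$

Antithetic noise has $\bar Z=0$, so the leading term disappears.

> **Corollary 2.** Assume (A), and fix $K$, $\tau$ and $x$. Along any sequence of schedules with $\tau_n=\tau$ and $\max_jh_j\to0$, the bias $U_n(x)-\mathcal E_\tau(x)$ tends to zero for antithetic noise. For independent noise it tends to
> $$\frac1{K-1}\,D_{1-1/K}\big(\pi_{x,\tau}\,\|\,\mathcal N(x,\tau I)\big),\tag{6}$$
> where $D_\alpha(\pi\|\nu)=(\alpha-1)^{-1}\log\mathbb E_\nu(d\pi/d\nu)^\alpha$. This limit is positive unless $\mathcal E$ is constant.

Both results are proved in Appendices A and B. The factor $1-1/K$ is the one in Bessel's correction. For an affine energy, the common shift $\bar Z$ averages out of the target, and the remaining noises $Z_i-\bar Z$ have covariance $(1-1/K)I$.

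Formula (1) misses this effect because its derivation treats the $K^2$ leaves of a two-level sampling tree as independent, although they have only $K$ parents. Section 5 gives an explicit counterexample. The qualitative claim that bootstrapping can reduce bias does survive. NEM has leading bias $\chi^2/(2K)$, while (6) is at most $\mathrm{KL}/(K-1)$ for the same pair of distributions.

The remainder in (4) cannot be improved.

> **Proposition 3.** Let $d=1$, $\mathcal E(x)=g|x|$, $p=2$ and $L=g>0$, where $C\log(K/\eta)\le g^2\le1/\eta$. Use the geometric schedule ending at $1$. At $x=2g$, both designs satisfy $\frac32g^2\le H\le4g^2$ and
> $$U_n(x)-\mathcal E^\lambda_1(x)\ge c\,\frac{\eta H^2}K.$$

The proof is in Appendix C. Here $\Lambda=O(\log(K/\eta))$, so the hypothesis of Proposition 1 also holds when $g^2\le c/(\eta\log(K/\eta))$.

**Temperature correction.** Independent noise can be made consistent too, by using the target $\lambda\hat T_j(V/\lambda)$ with $\lambda=1-1/K$. The learned energies are then $\lambda$ times those of BNEM for $\mathcal E/\lambda$. This replacement at most doubles $L$ and $H$. Proposition 1, with $2L$ in the schedule condition, therefore gives error $C_p\eta H^2/K$ relative to $\mathcal E_{\tau_n}$. This correction retains the leading variance.

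### 3.3 Improvement in sampling with antithetic estimation

Let $V_0=\mathcal E$, and let $V_1,\dots,V_n$ be any measurable learned energies of polynomial growth. They define a gradient-free sampler. Start at $X_n=x$. Given $X_j$, draw the candidates $X_j+\sqrt{h_j}Z_i$, and select $X_{j-1}$ among them with probabilities proportional to $e^{-V_{j-1}}$. Write $\mathbb E^V$ for expectation under this chain and $\nu^V$ for the law of $X_0$.

> **Proposition 4.** Let $r_j=V_j-T_jV_{j-1}$ be the regression residuals. For either design,
> $$\mathrm{KL}(\nu^V\|\pi_{x,\tau_n})\le U_n(x)-\mathcal E_{\tau_n}(x)+\sum_{j=1}^n\big(\mathbb E^Ur_j(X_j)-\mathbb E^Vr_j(X_j)\big).$$

This is a multistep form of an inequality of Domke and Sheldon (2019). Residuals enter additively, and their gradients do not appear. Combining it with Proposition 1 gives the following guarantee.

> **Corollary 5.** Assume (A) and $M=\mathbb E_{\mu_{\rm target}}|X|^2<\infty$. For $0<\varepsilon<1$, put
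> $$H_0=\mathcal E(0)+d\log\frac{d(3+L^2M)}\varepsilon.$$
> There is a geometric schedule with
> $$n\le C_p\frac{H_0^2}\varepsilon\log\frac{H_0(3+L^2M)}\varepsilon$$
> for which the antithetic sampler with $K=2$, started at $0$, satisfies $\mathrm{KL}(\nu^U\|\mu_{\rm target})\le\varepsilon$. For learned energies $V$, the bound increases by the residual sum in Proposition 4.

No log-concavity or isoperimetric inequality is required. The proofs are in Appendix D.

## 4 Related works

**Monte-Carlo-based neural samplers.** The closest work is OuYang et al. (2026), who introduced the recursion and the exact-regression setting. We know of no earlier bound for this recursion that is uniform in the number of levels. Phillips et al. (2024) obtain a related reduction from $\chi^2$ to KL for the variance of a particle diffusion sampler.

**Logarithms of sample means.** Bias expansions and jackknife corrections are known for a single log-mean estimate (Nowozin, 2018). Antithetic sampling is due to Hammersley and Morton (1956). Domke and Sheldon (2019) use it in variational bounds and show that the Jensen gap controls the KL error of a resampled point.

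**Selection-based diffusion sampling.** Li et al. (2024) select among candidates using soft values. Selecting the sign of an increment underlies the Barker proposal (Livingstone and Zanella, 2022) and the SDE schemes of Livingstone et al. (2024). Zhu et al. (2026) obtain gradient-free guidance from centred Gaussian candidates, which form an antithetic pair when $K=2$. The selection rule in Section 3.3, and the idea of centring candidates to recover a drift, are thus not new. Our results concern the energies learned by repeated regression and their accumulated error.

**Monotone approximation schemes.** The function $\mathcal E^\lambda_\tau$ solves $\partial_\tau V=\frac12\Delta V-\frac\lambda2|\nabla V|^2$. Comparison arguments for monotone schemes are classical; see Barles and Jakobsen (2007) and Blessing et al. (2023) for general convergence rates. We combine comparison with hypercontractivity, used as in the level-$k$ inequalities (O'Donnell, 2014), to obtain a sharp dimension-free rate.

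## 5 Examples

**A counterexample to (1).** Take $\mathcal E(x)=|x|^2/2$, $x=0$ and $\tau_n=1$. Then $\mathcal E_1^\lambda(0)=\frac d{2\lambda}\log(1+\lambda)$. By Corollary 2, the BNEM bias converges to

$$\frac d{2K}\int_0^1\frac{s\,ds}{(1+\lambda s)(1+s)}\in\Big[\frac d{16K},\frac d{4K}\Big].$$

For $d=1$ and $\kappa=\max_jh_j$, we have

$$\chi_j^2(0)=\frac{1+\tau_j}{\sqrt{1+2\tau_j}}-1\le j\kappa.$$

Hence (1) is at most $2\kappa/K$. Its ratio to the true bias tends to zero with $\kappa$, for every $K\ge2$.

**Dependence on dimension.** The same target separates the three estimators.

| Estimator | Bias at $x=0$ | Regime |
|---|---|---|
| NEM (OuYang et al., 2026) | $\sim\big((2/\sqrt3)^d-1\big)/(2K)$ | $K\to\infty$ |
| BNEM | $\Theta(d/K)$ | any $K\ge2$, $\kappa\to0$ |
| Antithetic BNEM | $O(\eta d^2/K)$ | as in Proposition 1 |

## 6 Conclusion

With independent noise, BNEM learns the noised energy at temperature $K/(K-1)$. Antithetic noise restores the correct temperature and removes the leading variance. Both recursions approach their limits at the optimal rate $\eta H^2/K$.

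**Limitations and future work.** Corollary 5 counts sampling steps and does not bound the cost of training. We analyse a fixed grid, without the random levels and NEM fallback used in the BNEM implementation. Assumption (A) excludes unsmoothed singular potentials. We have not tested the antithetic estimator with trained networks.

# Appendix

## A Estimates for one bootstrap step

Put

$$a=1/\lambda\in[1,2],\qquad \ell_j=-\log P_{\tau_j}e^{-\lambda\mathcal E},\qquad u_j=U_j-a\ell_j.$$

Thus $u_n$ is the error in (4), and (2) gives $0\le\ell_j\le\mathcal E_{\tau_j}\le2\ell_j$.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and use three standard facts.

- **Hypercontractivity** (Nelson, 1973; Borell, 1982). For $0\le\rho\le1$, let $O_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$. Under Gaussian measure, $\|O_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)}$ for $q\ge1$. The inequality reverses for $q<1$ and $f>0$. If $f_m$ denotes the degree-$m$ Hermite component, it follows that $\|f\|_q^2\le\sum_m(q-1)^m\|f_m\|_2^2$ for $q\ge2$.
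- **Gaussian concentration.** If $X$ is an $s$-Lipschitz function of $Z$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2s^2/2}$ for all real $t$, and $\|X-\mathbb EX\|_p\le C_ps$.
- **Marcinkiewicz–Zygmund inequality.** The average of $m$ independent copies of a centred variable $X$ has $L^8$ norm at most $C\|X\|_8/\sqrt m$.

### A.1 Initial error and growth

> **Lemma 6.** For an $\eta$-fine schedule and all $j\le n$,
> $$|u_k|\le C_p\frac\eta K(1+\ell_k)^2\big(\eta(1+\ell_k)\big)^{2p-4},\qquad u_j\le C_pe^{p\Lambda}(1+\ell_j)^p.$$

***Proof.*** Let $X=(1+\mathcal E(x+\sqrt\tau Z))^{1/p}$, $m=\mathbb EX\ge1$ and $s=L\sqrt\tau$. Since $X^p\ge X$, concentration gives

$$1+\mathcal E_\tau(x)=-\log\mathbb Ee^{-X^p}\ge m-s^2/2.$$

Therefore $P_\tau\mathcal E\le(m+C_ps)^p\le C_p(1+s^2)^p(1+\mathcal E_\tau)^p$. The second claim follows from (3) and $1+L^2\tau_j\le e^\Lambda$.

Now let $s\le1$, so that $m\le2(1+\mathcal E_\tau)$. The tangent bound $X^p\ge m^p+pm^{p-1}(X-m)$ gives

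$$1+\mathcal E_\tau\ge m^p-p^2m^{2p-2}s^2/2.$$

Taylor's theorem gives $\mathbb EX^p\le m^p+C_pm^{p-2}s^2$. Hence $P_\tau\mathcal E-\mathcal E_\tau\le C_ps^2(1+\mathcal E_\tau)^{2p-2}$. Both $U_k$ and $a\ell_k$ lie in $[\mathcal E_{\tau_k},P_{\tau_k}\mathcal E]$, which proves the first claim. ∎

### A.2 Moments of the weights

Fix $j>k$ and any point $x$. Write

$$\ell=\ell_j(x),\qquad \rho^2=h_j/\tau_j,\qquad \gamma=\rho^2/\eta\le1,\qquad \delta=\eta(1+\ell),$$

$$y(z)=\ell_{j-1}(x+\sqrt{h_j}z)-\ell,\qquad W=e^{-y},\qquad \xi=W-1,\qquad v=\mathbb E\xi^2.$$

Then $W=O_\rho F$, where $F(z)=e^{\ell-\lambda\mathcal E(x+\sqrt{\tau_j}z)}$ satisfies $0<F\le e^\ell$ and $\mathbb EF=1$. In particular, $\mathbb E\xi=0$ and $\xi_m=\rho^mF_m$ for $m\ge1$.

Since $\|F\|_{1+1/(1+\ell)}\le e$, hypercontractivity with squared correlation $1/(1+\ell)$ gives

$$\sum_m(1+\ell)^{-m}\|F_m\|_2^2\le e^2.$$

Consequently, for $r\ge1$ and $0<t\le1/\delta$,

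$$\sum_{m\ge r}t^m\|\xi_m\|_2^2\le e^2\gamma\,(t\delta)^r.\tag{7}$$

The bound on $F_1$ needs no condition on the step. It gives, for every $j\ge1$ and every $x$,

$$\tau_j|\nabla\ell_j(x)|^2=\|F_1\|_2^2\le e^2(1+\ell_j(x)).\tag{8}$$

Gaussian integration by parts also gives

$$\xi_1(z)=\beta\cdot z,\qquad \beta=\mathbb E[WZ]=\mathbb E\nabla W=-\sqrt{h_j}\,\nabla\ell_j(x).\tag{9}$$

**For the rest of Appendix A, assume $\delta\le\delta_0$, a sufficiently small universal constant.**

> **Lemma 7.** We have $v\le C\delta$, $\ \|\xi\|_{32}^4+|\mathbb E\xi^3|\le C\delta v$, and $\mathbb EW^{-16}\le C$.

***Proof.*** The first claim follows from (7). For $r=1,2$, hypercontractivity, Cauchy–Schwarz and (7) give

$$\Big\|\sum_{m\ge r}\xi_m\Big\|_{32}^4\le\Big(\sum_{m\ge r}31^m\|\xi_m\|_2^2\Big)^2\le v\sum_{m\ge r}961^m\|\xi_m\|_2^2\le C\delta^rv.$$

Put $\zeta=\xi-\xi_1$, so that $\|\zeta\|_2\le\min(\sqrt v,e\delta)$. Since $\xi_1$ is a centred Gaussian,

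$$|\mathbb E\xi^3|\le3\|\xi_1\|_4^2\|\zeta\|_2+4\sqrt v\,\|\zeta\|_4^2\le C\delta v.$$

Finally, let $q=1-17\rho^2\ge1/2$. Since $F^q\ge Fe^{-(1-q)\ell}$, reverse hypercontractivity gives $\|W\|_{-16}\ge\|F\|_q\ge e^{-34\delta}$. ∎

For $b\in[1/2,2]$, put $Y_b=W^b-1$. Then

$$\Big|Y_b-\sum_{m=1}^r\binom bm\xi^m\Big|\le C|b-1|\,|\xi|^{r+1},\qquad r=1,2,3.\tag{10}$$

For $W\ge1/2$ this is Taylor's theorem. For $W<1/2$ it follows from $|W^b-W|\le C|b-1|$ and $|\xi|\ge1/2$.

A bar denotes the average over $Z_1,\dots,Z_K$. Let $S_b=1+\bar Y_b$. Lemma 7, (10) and convexity of $t^{-8}$ give

$$\|Y_b\|_2^2\le Cv,\qquad \|Y_b-b\xi\|_2^2+\|Y_b\|_8^4\le C\delta v,\qquad \|1/S_b\|_8\le C.\tag{11}$$

If $|b-1|\le2/K$, then $|\mathbb EY_b|\le Cv/K$. Applying the Marcinkiewicz–Zygmund inequality to the independent samples or pairs gives, in this case,

$$\|\bar Y_b\|_8^4\le C\delta v/K^2.\tag{12}$$

### A.3 Local bias and drift

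Define

$$\Delta_b=-\mathbb E\log S_b,\qquad \omega_i=\frac{W(Z_i)^b}{KS_b},\qquad Q_bf=\mathbb E\sum_i\omega_if(Z_i)=\mathbb E\frac{W(Z_1)^bf(Z_1)}{S_b}.$$

The last equality holds by symmetry. Write $Q=Q_a$. When $Q$ acts on a function at level $j-1$, that function is evaluated at $x+\sqrt{h_j}z$.

For any function $f$, with $f^{(i)}=f(x+\sqrt{h_j}Z_i)$,

$$\hat T_j(b\ell_{j-1}+f)(x)=b\ell-\log S_b-\log\sum_i\omega_ie^{-f^{(i)}}.\tag{13}$$

By $\log t\le t-1$ and Jensen's inequality,

$$-\sum_i\omega_i\big(e^{-f^{(i)}}-1\big)\le-\log\sum_i\omega_ie^{-f^{(i)}}\le\sum_i\omega_if^{(i)}.\tag{14}$$

For independent noise, set $w=0$. For antithetic noise, set $w=\sum_{m\ge1}\|\xi_{2m}\|_2^2$, so that $\mathbb E\bar\xi^2=2w/K$. In both cases $w\le\min(v,e^2\gamma\delta^2)$.

> **Lemma 8.** Let $b\in[1/2,2]$.
>
> (i) For independent noise and $|b-1|\le2/K$, we have $\Delta_b=\frac b2(1-\lambda b)v+O(\delta v/K)$.
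>
> For both designs:
>
> (ii) $\Delta_a\le C(\delta v+w)/K$.
>
> (iii) $Qe^{y/2}\le1-v/16+w$, and hence $Qy\le-v/8+2w$.
>
> (iv) $Q_b[y^2e^{2|y|}]\le Cv$ and $Q_be^{6|y|}\le C$.

***Proof.*** (i) Write $Y=Y_b$. By (10) and Lemma 7,

$$\mathbb EY=\binom b2v+O(\delta v/K),\qquad \mathbb EY^2=b^2v+O(\delta v),\qquad \mathbb EY^3=O(\delta v).$$

Independence, $|\mathbb EY|\le Cv/K$ and $v\le C\delta$ then give

$$\mathbb E\bar Y^2=b^2v/K+O(\delta v/K),\qquad \mathbb E\bar Y^3=O(\delta v/K^2).$$

For $t>-1$,

$$\big|\log(1+t)-t+t^2/2-t^3/3\big|\le t^4\big(1+(1+t)^{-1}\big).$$

At $t=\bar Y$, the right side has expectation $O(\delta v/K^2)$ by (11), (12) and Cauchy–Schwarz. Thus $\Delta_b=-\binom b2v+b^2v/(2K)+O(\delta v/K)$, as claimed.

(ii) For independent noise, take $b=a$ in (i). For antithetic noise, $a=1$ and $\mathbb E\bar\xi=0$. Apply $t-\log(1+t)\le C(t^2+t^4/(1+t))$ at $t=\bar\xi$, and use (11) and (12).

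(iii) Put $\Xi=\bar Y_{a-1/2}-\bar Y_a$. Then

$$Qe^{y/2}=\mathbb E\frac{S_{a-1/2}}{S_a}=1+\mathbb E\Xi-\mathbb E[\Xi\bar Y_a]+\mathbb E\frac{\Xi\bar Y_a^2}{S_a}.$$

The last term is at most $\|\Xi\|_2\|\bar Y_a\|_8^2\|1/S_a\|_4\le C\sqrt\delta\,v$. Since $\mathbb E|\xi|^3\le C\sqrt\delta\,v$, (10) and (11) give

$$\mathbb E\Xi=\Big(\frac38-\frac a2\Big)v+O(\sqrt\delta\,v),\qquad -\mathbb E[\Xi\bar Y_a]=\frac a2\mathbb E\bar\xi^2+O(\sqrt\delta\,v).$$

The term $\frac a2\mathbb E\bar\xi^2$ equals $(a-1)v/2$ for independent noise and $w/K$ for antithetic noise. In both cases,

$$Qe^{y/2}=1-v/8+w/K+O(\sqrt\delta\,v).$$

This proves the first claim for small $\delta_0$. The second follows from $y\le2(e^{y/2}-1)$.

(iv) We first show that $Q_bf\le C\,\mathbb E[(1+W^2)f]$ for $f\ge0$. If $K=2$, use $W(Z_1)^b/S_b\le2$. If $K>2$, delete from $S_b$ the term $Z_1$ and its mirror image, if present. At least half the terms remain. They are independent of $Z_1$, and the reciprocal of their average has mean at most $\mathbb EW^{-b}\le C$. This proves the inequality.

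Both claims now follow from Lemma 7. For the first, use Cauchy–Schwarz and the pointwise bound

$$(1+W^2)y^2e^{2|y|}\le C\big(\xi^2+\xi^4(W+W^{-3})\big).\qquad∎$$

To sum the terms $w$ over levels without losing a factor $\Lambda$, we need one more estimate. Set $G_j=\eta\tau_j|\nabla\ell_j|^2$ for antithetic noise and $G_j=0$ for independent noise.

> **Lemma 9.** $QG_{j-1}-G_j(x)\ge cw-C\delta v-C\gamma\delta^4$.

***Proof.*** Only the antithetic case needs proof. Let $J=\nabla\log W-\beta$ and $t=\eta\tau_{j-1}/h_j\ge1$. By (9),

$$QG_{j-1}-G_j(x)=t\big(Q|J|^2+2\beta\cdot QJ\big)-\eta|\beta|^2.$$

Since $\mathbb E[WJ]=0$, we have $QJ=\mathbb E[(W(Z_1)/S_1)J(Z_1)(1-S_1)]$. Cauchy–Schwarz and symmetry give

$$|QJ|^2\le Q|J|^2\;\mathbb E(1-S_1)^2\le w\,Q|J|^2.$$

Hence $2\beta\cdot QJ\ge-\frac12Q|J|^2-2w|\beta|^2$. Also $|\beta|^2\le v$, and $t|\beta|^2\le G_j(x)\le e^2\delta$ by (8). Therefore

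$$QG_{j-1}-G_j(x)\ge\tfrac12Q|J|^2-C\delta v.\tag{15}$$

Next, $\|\xi_2\|_2^2=\frac12\|\mathbb E\nabla^2W\|_{\rm F}^2$, and integration by parts gives

$$\mathbb E\nabla^2W=\mathbb E[WJZ^\top]+\beta\beta^\top.$$

For any matrix $N$ with $\|N\|_{\rm F}=1$, we have $\mathbb E|NZ|^4\le3$. Thus

$$\big(\mathbb E[WJ\cdot NZ]\big)^2\le Q|J|^2\;\mathbb E\big[W(Z_1)S_1|NZ_1|^2\big]\le C\,Q|J|^2.$$

It follows that $\|\xi_2\|_2^2\le CQ|J|^2+v^2$. By (7), $w\le CQ|J|^2+C\delta v+e^2\gamma\delta^4$. Combine this with (15). ∎

## B Proof of Proposition 1 and Corollary 2

We bound $u_j$ from above and below on all of $\mathbb R^d$ by induction on $j\ge k$. We then evaluate the bounds at the point $x$ in the proposition.

### B.1 Upper bound on the error

Let $A\ge9$ be a large universal constant, and let $c_1\le\delta_0$ be a small one, chosen after $A$. Put

$$R=\frac{c_1}{\eta\Lambda},\qquad \theta_j=\frac1\Lambda\sum_{k<i\le j}\frac{h_i}{\tau_i}.$$

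Since $h_i/\tau_i\le\log(\tau_i/\tau_{i-1})$, we have $\theta_j\in[0,1]$. For small $c_p$, the hypothesis gives $R\ge8(p+1)(\Lambda+H)$. Define

$$\Psi_j=A\eta(A+\ell_j)^2-G_j,\qquad \Phi_j=\exp\Big(\frac{\ell_j}2+\frac{R\theta_j}8-\frac R4\Big).$$

By (8), $\Psi_j\ge\eta(1+\ell_j)^2$. We claim that, for a constant $C_*$ depending only on $p$,

$$u_j\le B_j:=\frac{C_*}K\big(e^{\theta_j}\Psi_j+\eta\Phi_j\big),\qquad k\le j\le n.\tag{16}$$

**Points with $1+\ell_j>R$.** Here $\Phi_j\ge e^{(\ell_j-1)/4}$. Lemma 6, $K\le e^\Lambda$ and $1/\eta=R\Lambda/c_1$ give

$$Ku_j/\eta\le C_pe^{(p+1)\Lambda}(1+\ell_j)^{p+2}\le C_pe^{(1+\ell_j)/8}(1+\ell_j)^{p+2}\le C_p\Phi_j.$$

This proves (16) at these points.

**Points with $1+\ell_j\le R$.** Here $\delta\le c_1/\Lambda\le\delta_0$. For $j=k$, (16) follows from Lemma 6. Let $j>k$. For large $A$, Lemma 8(iii) and (iv) give

$$Q(A+\ell+y)^2-(A+\ell)^2=2(A+\ell)Qy+Qy^2\le(A+\ell)(-v/8+4w).$$

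Using Lemma 9 and $\delta\le\eta(A+\ell)\le A\delta$, we obtain

$$Q\Psi_{j-1}-\Psi_j\le-(A/8-C)\delta v-(c-4A^2\delta)w+C\gamma\delta^4.$$

Moreover, $\gamma\delta^4\le\rho^2(c_1/\Lambda)^2\Psi_j$. Choosing $A$ large and then $c_1$ small bounds the right side by $-c(\delta v+w)+\rho^2\Psi_j/\Lambda$. Since $\theta_j-\theta_{j-1}=\rho^2/\Lambda$,

$$e^{\theta_{j-1}}Q\Psi_{j-1}\le e^{\theta_j}\Psi_j-c(\delta v+w).$$

For small $c_1$ we also have $w\le e^2\rho^2\eta R^2\le R\rho^2/(8\Lambda)$. Lemma 8(iii) therefore gives $Q\Phi_{j-1}\le\Phi_j$.

By (13), (14), the induction hypothesis and Lemma 8(ii),

$$u_j\le\Delta_a+QB_{j-1}\le B_j+(C-cC_*)(\delta v+w)/K\le B_j$$

for large $C_*$. This proves (16).

At the point in the proposition, $\ell_n(x)\le H\le R/4$. Hence $\Phi_n(x)\le1$ and $u_n(x)\le C_p\eta H^2/K$.

### B.2 Lower bound on the error

Let $N$ be large, depending only on $p$. By reducing $c_p$, assume $N^2\eta\le6$. For $r\ge0$, define

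$$\varphi(r)=\min\{N\eta(N+r),\,3/2\},\qquad \psi(r)=(a-1)\int_0^r\varphi(s)\,ds.$$

We claim that

$$u_j\ge-\psi(\ell_j)-N\eta/K,\qquad k\le j\le n.\tag{17}$$

For antithetic noise, $\psi=0$ and $u_j\ge0$ by (3). We therefore consider independent noise, for which $1/K\le a-1\le2/K$.

**Points with $\ell_j\ge6/(N\eta)$.** Here $\varphi=3/2$ on $[\ell_j/4,\ell_j]$, so $\psi(\ell_j)\ge(a-1)\ell_j$. Since $U_j\ge\ell_j$, (17) holds.

**Points with $\ell=\ell_j<6/(N\eta)$.** Here $\delta\le12/N\le\delta_0$, and $\varphi(r)\ge N\eta(N+r)/8$ for $r\le\ell$. In particular, $\psi(\ell)\ge N\eta\ell^2/(16K)$. Lemma 6 then gives (17) for $j=k$ when $N$ is large.

For $j>k$, take $b=a-\psi'(\ell)$. Then

$$b\in[1/2,2],\qquad |b-1|\le2/K,\qquad 1-\lambda b=\varphi(\ell)/K.$$

The induction hypothesis at $x+\sqrt{h_j}z$ reads

$$U_{j-1}\ge a\ell-\psi(\ell)-N\eta/K+by-f,\qquad f=\psi(\ell+y)-\psi(\ell)-\psi'(\ell)y.$$

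The function $\psi'$ is nondecreasing, is $(2N\eta/K)$-Lipschitz, and takes values in $[0,3/2]$. Hence $0\le f\le\min\{N\eta y^2/K,\,2|y|\}$, and

$$e^f-1\le(N\eta/K)\,y^2e^{2|y|}.$$

Monotonicity, (13), (14) and Lemma 8(i) and (iv) now give

$$u_j+\psi(\ell)+\frac{N\eta}K\ge\Delta_b-Q_b(e^f-1)\ge\frac{\eta v}K\Big[\frac{N(N+\ell)}{32}-C(1+\ell)-CN\Big].$$

The bracket is nonnegative for large $N$, which proves (17). Since $\psi(\ell_n(x))\le C_p\eta H^2/K$, this completes the proof of (4).

### B.3 Fluctuations of the target

Take $j=n$ and $b=a$, and write $x_i=x+\sqrt{h_n}Z_i$ and $y_i=y(Z_i)$. By (13),

$$\hat U_n(x)-a\ell=-\log S_a+\Gamma,\qquad \Gamma=-\log\sum_i\omega_ie^{-u_{n-1}(x_i)}.$$

Put $f_i=|\psi(\ell+y_i)-\psi(\ell)|$. Equations (14), (16) and (17) give

$$-\psi(\ell)-\frac{N\eta}K-\sum_i\omega_i(e^{f_i}-1)\le\Gamma\le\sum_i\omega_iB_{n-1}(x_i).$$

We have $\Phi_{n-1}(x_i)\le e^{y_i/2}$ and $f_i\le\min\{2|y_i|,\,C_p\eta(H+|y_i|)|y_i|/K\}$. Thus

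$$|\Gamma|\le C_p\frac{\eta H^2}K\sum_i\omega_ie^{3|y_i|}.$$

Jensen's inequality and Lemma 8(iv) yield $\|\Gamma\|_2\le C_p\eta H^2/K$.

Next, $|\log S_a-\bar Y_a|\le\bar Y_a^2/S_a$, whose $L^2$ norm is at most $C\delta/K$ by (11) and (12). By (7), (10) and (11), the function $Y_a-a\xi_1$ has $L^2$ norm at most $C\delta$ and mean $O(\delta/K)$. Its sample average therefore has $L^2$ norm at most $C\delta/\sqrt K$.

Finally, (9) gives $-a\bar\xi_1=\sqrt{h_n}\,\nabla\mathcal E^\lambda_{\tau_n}(x)\cdot\bar Z$. Since $\delta\le\eta H$, (5) follows. ∎

### B.4 The limiting bias

Fix a small $\eta$, and put $s=\eta^{2p-3}/(KL^2)<\tau$. Once $\max_jh_j\le\eta s/2$, some level $\tau_k$ lies in $[s/2,s]$. The schedule is then $\eta$-fine, with $\Lambda=O(\log(1/\eta))$ for fixed $K,L,p,\tau$. Proposition 1 applies for all sufficiently small $\eta$, so $U_n(x)\to\mathcal E^\lambda_\tau(x)$.

For $\lambda<1$,

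$$\mathcal E_\tau^\lambda(x)-\mathcal E_\tau(x)=-\frac1\lambda\log\mathbb E_{\mathcal N(x,\tau I)}\big[e^{\lambda(\mathcal E_\tau(x)-\mathcal E)}\big]=\frac{1-\lambda}\lambda D_\lambda\big(\pi_{x,\tau}\|\mathcal N(x,\tau I)\big).$$

This is (6). Strict Jensen's inequality gives positivity when $\mathcal E$ is not constant. ∎

## C Proof of Proposition 3

***Proof.*** By monotonicity, $U_n$ is at least the result of running the recursion from the linear function $x\mapsto gx$. Put $\sigma=g\sqrt{h_j}\le1$ and $\tilde Z_i=Z_i-\bar Z$, which has variance $\lambda$. Step $j$ adds to an affine function of slope $g$ the constant

$$-\lambda\sigma^2/2-\mathbb E\log S,\qquad S=\frac1K\sum_ie^{-\sigma\tilde Z_i-\lambda\sigma^2/2}.$$

Here $\mathbb ES=1$ and $\|S\|_2\le2$.

Let $X=\sum_i\tilde Z_i^2-\lambda K$. This is a centred $\chi^2_{K-1}$ variable, or twice a centred $\chi^2_{K/2}$ variable. In either case $\|X\|_4^2\le CK$. A Gaussian change of mean gives

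$$\mathbb E[(S-1)X]=\sigma^2\sum_i\mathrm{Cov}(\tilde Z_i,\tilde Z_1)^2\ge\sigma^2/4.$$

Using $s-1-\log s\ge(s-1)^2/(2(1+s))$ and Cauchy–Schwarz, we obtain

$$-\mathbb E\log S\ge\frac{(\mathbb E[(S-1)X])^2}{2\,\mathbb E[(1+S)X^2]}\ge\frac{c\sigma^4}K.$$

The hypothesis implies $g\ge1$, so $\tau_1\le1/2$. Hence $\sum_{j\ge2}h_j^2=\eta(1-\tau_1^2)/(2+\eta)\ge\eta/4$. Summing over levels gives

$$U_n(2g)\ge2g^2-\lambda g^2/2+c\eta g^4/K.$$

On the other hand, restricting the Gaussian integral to the positive half-line gives

$$\mathcal E_1^\lambda(2g)\le2g^2-\frac{\lambda g^2}2-\frac1\lambda\log\mathbb P\big(Z>-(2-\lambda)g\big)\le2g^2-\frac{\lambda g^2}2+2e^{-g^2/2}.$$

For $g^2\ge C\log(K/\eta)$ with $C$ large, the last term is at most half of $c\eta g^4/K$.

Finally, comparison with $gx$ gives $H\ge3g^2/2$, and (2) gives $H\le1+g\,\mathbb E|2g+Z|\le4g^2$. ∎

## D Proof of Proposition 4 and Corollary 5

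***Proof of Proposition 4.*** Condition on $X_j$, and let $\omega_i$ now denote the selection probabilities under $V$. By symmetry, the selected noise has density $q(z)=\mathbb E[K\omega_1\mid Z_1=z]$ with respect to $\mathcal N(0,I)$. Since $q\le K$, all expectations below are finite. Conditional Jensen's inequality gives

$$\mathbb E[q\log q]\le\mathbb E\sum_i\omega_i\log(K\omega_i)=T_jV_{j-1}(X_j)-\mathbb E^V[V_{j-1}(X_{j-1})\mid X_j].$$

Sum over $j$, using $T_jV_{j-1}=V_j-r_j$. The chain rule for KL, relative to the Gaussian random walk, and data processing give

$$\mathrm{KL}\big(\nu^V\|\mathcal N(x,\tau_nI)\big)+\mathbb E^V\mathcal E(X_0)\le V_n(x)-\sum_j\mathbb E^Vr_j(X_j).$$

The left side equals $\mathrm{KL}(\nu^V\|\pi_{x,\tau_n})+\mathcal E_{\tau_n}(x)$.

The upper bound in (14), with weights defined by $U_{j-1}$, gives

$$(V_j-U_j)(X_j)\le r_j(X_j)+\mathbb E^U[(V_{j-1}-U_{j-1})(X_{j-1})\mid X_j].$$

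Since $V_0=U_0$, iteration yields $V_n(x)\le U_n(x)+\sum_j\mathbb E^Ur_j(X_j)$. Combining the two bounds proves the claim. ∎

***Proof of Corollary 5.*** Take the geometric schedule ending at $\tau=M/\varepsilon$, with $\eta=\alpha\varepsilon/H_0^2$. The small constant $\alpha$ will depend only on $p$. By Jensen's inequality,

$$\frac{d\pi_{0,\tau}}{d\mu_{\rm target}}\le\Big(\mathbb E_{\mu_{\rm target}}e^{-|X|^2/(2\tau)}\Big)^{-1}\le e^{\varepsilon/2}.$$

Thus $\mathrm{KL}(\nu\|\mu_{\rm target})\le\mathrm{KL}(\nu\|\pi_{0,\tau})+\varepsilon/2$ for every $\nu$.

Let $s=\min\{\tau,1/(dL^2)\}$. The density of $\mathcal N(0,\tau I)$ is at least $(s/\tau)^{d/2}$ times that of $\mathcal N(0,sI)$. Assumption (A) gives $P_s\mathcal E(0)\le C_p(1+\mathcal E(0))$. Therefore

$$H\le1+P_s\mathcal E(0)+\frac d2\log\frac\tau s\le C_pH_0.$$

Minimality of $n$ gives $\tau/\tau_1\le\max\{2,\,4L^2\tau\eta^{3-2p}\}$, so

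$$\Lambda\le C_p\log\frac{H_0(3+L^2M)}{\alpha\varepsilon}\le C_p\big(H_0+\log(1/\alpha)\big).$$

It follows that $\eta\Lambda(\Lambda+H)\le C_p\alpha(1+\log(1/\alpha))^2$. For small $\alpha$, Proposition 1 applies and gives $U_n(0)-\mathcal E_\tau(0)\le\varepsilon/2$. Proposition 4 gives the KL bound, and $n\le1+2\Lambda/\eta$ gives the number of levels. ∎
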